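# Semifactuals as Maximum Cliques: A Short Complexity Proof for GNN-based Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

A semifactual explanation for a Graph Neural Network (GNN) changes as many permitted edges of a graph as possible without changing its predicted label. Alfano et al. state that computing one is $\mathbf{FP}^{\mathbf{NP}[\log n]}$-complete. We give a short proof, for GNNs that can be evaluated in polynomial time, under both standard readings of such a statement: computing the optimal distance with a yes/no oracle, and computing the explanation with an oracle that returns witnesses. The distinction is necessary, since logarithmically many yes/no answers suffice to output the explanation if and only if $\mathbf{P}=\mathbf{NP}$. The reduction has no gadgets. It uses an edgeless input graph, identical node features, and a one-layer ReLU network whose classifier depends only on the number of nodes. Its semifactuals are exactly the maximum cliques formed by the permitted edges. The same idea settles the decision, counterfactual and node classification variants.

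## 1 Introduction

GNNs are widely used to classify graphs, and their predictions are often explained by editing the input. A *counterfactual* explanation is a smallest edit that changes the prediction. A *semifactual* explanation is a largest edit that preserves it.

Alfano et al. [2026] introduced semifactuals for GNNs. Their main complexity result (their Theorem 2) is that SG, the problem of finding a semifactual for graph classification, is $\mathbf{FP}^{\mathbf{NP}[\log n]}$-complete. We derive it from one observation: *a set of edges touching $s$ nodes has at most $\binom{s}{2}$ members, with equality only for a clique.* A single GNN layer can count both the edges and the nodes they touch.

**Example 1.** Give label 1 to a graph with $m$ edges and $s$ non-isolated nodes if $m=\binom{s}{2}$, and label 0 otherwise. The edgeless graph on $\{1,2,3,4\}$ has label 1. Suppose that the edges $12$, $13$, $23$ and $34$ may be added. Adding all four changes the label, since $4<\binom{4}{2}$. Adding the first three preserves it, since $3=\binom{3}{2}$. The unique semifactual is this triangle, the largest clique among the permitted edges. □

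**Contributions.**

- We prove the completeness of SG, for polynomial-time GNNs, in both its value form and its witness form (Theorem 2). The only result we import is the Cook–Levin–Karp reduction to Clique. In particular, we include a proof of the known hardness of Maximum Clique for logarithmically many queries.
- We examine the most literal reading, in which the graph itself must be output after $O(\log n)$ yes/no queries. Hardness holds there too. We do not prove membership there, and show instead that it is equivalent to $\mathbf{P}=\mathbf{NP}$ (Proposition 1).
- Under the same conventions, we obtain the other three complexity theorems of Alfano et al. [2026] in a few lines each. Theorems 1–4 are numbered as in their paper.

## 2 Preliminaries

**Graphs.** An *attributed undirected graph* (AUG) is a triple $\mathcal{G}=(V,E,\mathbf{X})$, where $\mathbf{X}$ assigns a feature vector $\mathbf{x}_u$ to each node $u$. The set of neighbors of $u$ is $N(u)$. We count each edge once; counting both orientations would just double the distances in our reductions, whose graphs have no loops. For $S\subseteq V$, let $K(S)$ be the set of all two-element subsets of $S$. The size of a maximum clique of a graph $H$ is $\omega(H)$.

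**GNNs.** A GNN $\Phi$ starts from the vectors $\mathbf{x}_u$. Each layer updates the vector of every node using an aggregate of its neighbors' vectors. The final vectors are pooled, and a classifier maps the result to class probabilities. The most probable class, with ties broken by a fixed rule, is $\ell_\Phi(\mathcal{G})$. In node classification, the classifier reads the final vector of a target node $v$ and gives $\ell_\Phi(\mathcal{G},v)$.

The GNN is part of the input. For the upper bounds we assume throughout that labels are computable in time polynomial in the sizes of $\Phi$ and $\mathcal{G}$. The lower bounds use only rational weights, sum aggregation, sum pooling, the activation $\mathrm{ReLU}(y)=\max(y,0)$, and a classifier with one hidden layer. Such networks satisfy the assumption.

**Complexity classes.** A function or search problem is in $\mathbf{FP}^{\mathbf{NP}[\log n]}$ if a polynomial-time machine solves it using logarithmically many yes/no queries to an $\mathbf{NP}$ oracle. In $\mathbf{FP}^{\mathbf{NP}[\mathrm{wit},\log n]}$, every "yes" also comes with a witness, and the machine must be correct whichever witnesses it receives [Buss et al., 1993]. The second class contains the first, as witnesses can be ignored.

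Hardness for these classes is under *metric reductions* [Krentel, 1988]. Such a reduction consists of polynomial-time maps $f,g$ such that $g(x,y)$ solves $x$ whenever $y$ solves $f(x)$.

We use the NP-completeness of Clique in the following form.

**Fact 1** [Cook, 1971; Karp, 1972; Levin, 1973]**.** Fix an $\mathbf{NP}$ language and its witness relation. From an instance $y$ one can compute, in polynomial time, a graph $H$ and an integer $k\geq1$ such that $\omega(H)=k$ if $y$ has a witness, and $\omega(H)=k-1$ otherwise. Any $k$-clique of $H$ yields a witness in polynomial time.

This is the textbook construction. Take the Cook–Levin formula for $y$, with $k$ clauses. Create a node for each literal occurrence, and connect non-contradictory occurrences in different clauses. Adding a disjoint clique on $k-1$ nodes fixes the value in the negative case.

## 3 Semifactual Explanations for GNNs

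The definitions in this section and the next are those of Alfano et al. [2026], except that we give the value problems their own names. An *instance* consists of an AUG $\mathcal{G}=(V,E,\mathbf{X})$, a GNN $\Phi$, and a *perturbation set* $E^p$ of node pairs that may be edited. A *perturbation* of $\mathcal{G}$ is an AUG $\mathcal{G}'=(V,E',\mathbf{X})$ with $E\Delta E'\subseteq E^p$, where $\Delta$ denotes symmetric difference. Its *distance* is $|E\Delta E'|$.

**Definition 1** (Semifactual)**.** A *candidate* is a perturbation $\mathcal{G}'$ with $\ell_\Phi(\mathcal{G}')=\ell_\Phi(\mathcal{G})$. A *semifactual* is a candidate of maximum distance.

Semifactuals always exist, since $\mathcal{G}$ is a candidate.

## 4 Computational Complexity

We describe the network first. We then treat semifactuals, counterfactuals and node classification in turn.

**The network.** Let $|V|=n$, and let $\mathbf{1}$ assign the features $(1,1)$ to every node. The network $\Phi_n$ has the single layer

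$$h_u=\mathrm{ReLU}\Big(\sum_{w\in N(u)}\mathbf{x}_w-(0,1)\Big)=\big(\deg u,\ \max(\deg u-1,0)\big).$$

On a graph with $m$ edges and $s$ non-isolated nodes, sum pooling gives $(a,b)=(2m,\,2m-s)$. The classifier computes

$$z=\frac12+\mathrm{ReLU}\Big(\frac a2\Big)-\sum_{j=1}^{n}\mathrm{ReLU}(a-b-j)=\frac12+m-\binom{s}{2}.$$

It gives class 1 probability $1/(1+e^{-z})$ and class 0 the remainder. As $z$ is never zero, there are no ties, and the label is 1 exactly when $z>0$.

**Lemma 1.** $\Phi_n$ gives $(V,E,\mathbf{1})$ label 1 if and only if $E=K(S)$ for some $S\subseteq V$.

*Proof.* The label is 1 exactly when $m\geq\binom{s}{2}$. All $m$ edges lie among the $s$ non-isolated nodes, so this holds exactly when those nodes are pairwise adjacent. □

**The reduction.** Given a graph $H=(V,F)$ on $n$ nodes, let $I(H)$ be the instance

$$\mathcal{G}=(V,\emptyset,\mathbf{1}),\qquad \Phi=\Phi_n,\qquad E^p=F.$$

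It is computable in polynomial time. We assume $F\neq\emptyset$, since clique problems are trivial otherwise. The graph $\mathcal{G}$ has label 1, so Lemma 1 gives:

> (∗) The candidates of $I(H)$ are exactly the graphs $(V,K(S),\mathbf{1})$ with $S$ a clique of $H$. Such a candidate has distance $\binom{|S|}{2}$.

**Definition 2** (d-SG)**.** Given an instance and $k\in\mathbb{N}$, decide whether some candidate has distance at least $k$.

**Theorem 1.** For polynomial-time GNNs, d-SG is $\mathbf{NP}$-complete.

*Proof.* A candidate of distance at least $k$ is a witness that can be checked in polynomial time. By (∗), $H$ has a clique of size $r\geq1$ if and only if $I(H)$ has a candidate of distance at least $\binom{r}{2}$. □

**Definition 3** (SG)**.** Given an instance, SG asks for a semifactual, and val-SG asks for its distance.

The main theorem needs the hardness of Maximum Clique. The first part of the next lemma is due to Krentel [1988], and the proof combines classical ideas credited in Section 5.

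**Lemma 2.** Computing $\omega(H)$ is $\mathbf{FP}^{\mathbf{NP}[\log n]}$-hard. Finding a maximum clique of $H$ is $\mathbf{FP}^{\mathbf{NP}[\mathrm{wit},\log n]}$-hard.

*Proof.* Fix an oracle machine $M$ of either kind and an input $x$. Using a clock, a query counter and dummy queries, we may assume that $M$ takes polynomial time and asks exactly $q=O(\log|x|)$ queries, whatever answers it receives.

A *run* is an execution on $x$ in which every "yes" carries a valid witness, while "no" answers are unchecked. Its *score* is its sequence of answers read as a binary number, with "yes" as 1 and the first answer most significant. Runs exist, since one may always answer "no". Let $t^*$ be the largest score. A run of score $t^*$ has only correct answers. Otherwise, we could replace a wrong "no" by a witnessed "yes", answer "no" afterwards, and obtain a larger score.

For each $t\in\{0,\dots,2^q-1\}$, the statement "some run has score at least $t$" is an $\mathbf{NP}$ statement with runs as witnesses. Let $(H_t,k_t)$ be given by Fact 1. Form $H$ from disjoint copies of these polynomially many graphs by adding all edges between different copies. A maximum clique of $H$ consists of a maximum clique from each $H_t$, so

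$$\omega(H)=\sum_t(k_t-1)+t^*+1.$$

Thus $\omega(H)$ reveals $t^*$. If $M$ uses only yes/no answers, the bits of $t^*$ let us replay it and obtain its output. In general, a maximum clique of $H$ contains a $k_{t^*}$-clique of $H_{t^*}$. This yields a run of score $t^*$, and hence a correct output. □

**Theorem 2.** For polynomial-time GNNs:

1. val-SG is $\mathbf{FP}^{\mathbf{NP}[\log n]}$-complete.
2. SG is $\mathbf{FP}^{\mathbf{NP}[\mathrm{wit},\log n]}$-complete, and in particular $\mathbf{FP}^{\mathbf{NP}[\log n]}$-hard.

*Proof.* (Membership.) Binary search over $k\in\{0,\dots,|E^p|\}$ finds the optimal distance with logarithmically many d-SG queries. One more query, at that distance, returns a semifactual as its witness.

(Hardness.) By (∗), the optimal distance of $I(H)$ is $\binom{\omega(H)}{2}$, which determines $\omega(H)$. Also by (∗), the non-isolated nodes of any semifactual form a maximum clique of $H$. Both claims now follow from Lemma 2. □

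The next proposition shows why part 2 is stated with witnesses.

**Proposition 1.** For polynomial-time GNNs, SG can be solved in polynomial time with logarithmically many yes/no $\mathbf{NP}$ queries if and only if $\mathbf{P}=\mathbf{NP}$.

*Proof.* Suppose such a machine exists. Simulate it, with a clock, on each of the polynomially many answer sequences. Discard the outputs that are not candidates, and keep a remaining one of largest distance. The correct sequence produces a semifactual, so the graph kept is a semifactual. This decides d-SG in polynomial time, and $\mathbf{P}=\mathbf{NP}$ follows from Theorem 1.

Conversely, if $\mathbf{P}=\mathbf{NP}$, witnesses can be found bit by bit in polynomial time. The algorithm of Theorem 2 then needs no oracle. □

For counterfactuals, it suffices to start from $H$ and delete edges.

**Definition 4** (d-CG, CG)**.** Consider the perturbations whose label differs from that of $\mathcal{G}$. Problem d-CG asks whether one has distance at most a given $k$. Problem CG asks for one of minimum distance, and val-CG asks for that distance. Both answer "none" if there is no such perturbation.

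**Theorem 3.** For polynomial-time GNNs, d-CG is $\mathbf{NP}$-complete, val-CG is $\mathbf{FP}^{\mathbf{NP}[\log n]}$-complete, and CG is $\mathbf{FP}^{\mathbf{NP}[\mathrm{wit},\log n]}$-complete.

*Proof.* Membership is as in Theorems 1 and 2, with a first query at $k=|E^p|$ to detect the answer "none".

For hardness, let $H=(V,F)$. We may assume that $F$ is not of the form $K(S)$, since that case is easy to recognize and solve. Take $\mathcal{G}=(V,F,\mathbf{1})$, $\Phi=\Phi_n$ and $E^p=F$. By Lemma 1, $\mathcal{G}$ has label 0, and the perturbations with label 1 are the graphs $(V,K(S),\mathbf{1})$ with $S$ a clique of $H$. Their distance is $|F|-\binom{|S|}{2}$.

The closest of them therefore give the maximum cliques, and their distance determines $\omega(H)$. For the decision problem, $H$ has a clique of size $r\geq1$ exactly when one of them has distance at most $|F|-\binom{r}{2}$. If this number is negative, the answer is immediately "no". □

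**Node classification.** Problems d-SN, val-SN, SN and d-CN, val-CN, CN are defined in the same way, using the label $\ell_\Phi(\cdot,v)$ of a given target node $v$.

**Theorem 4.** For polynomial-time GNNs, each of these six problems is complete for the same class as its graph classification counterpart.

*Proof.* Membership is unchanged. For hardness, extend the instances above by a target node $v$ with features $(0,0)$, joined to all of $V$ by edges outside $E^p$. In the first layer $v$ contributes zero, so $h_u$ is as before for every $u\in V$.

Add a second layer that sums the neighbors' vectors. At $v$ it computes $\sum_{u\in V}h_u$, which is the pooled vector of the graph without $v$. With the same classifier, $v$ receives that graph's label under every perturbation. Distances are unchanged, so all the reductions carry over. □

## 5 Related Work

**Complexity of explanations.** The problems and their classification are due to Alfano et al. [2026]. The text of that paper available to us states its theorems without proofs, so we can compare our argument only with proofs of neighboring results.

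For multilayer perceptrons on Boolean vectors, the counterfactual decision problem is NP-complete by reduction from Vertex Cover [Barceló et al., 2020], and the semifactual one by reduction from Independent Set [Alfano et al., 2025]. In that setting, the hard instance is encoded in the classifier. Artelt et al. [2025] survey the area.

For GNNs, Verma et al. [2024] prove NP-hardness of counterfactuals for node classification, using a graph with nodes for the sets and elements of a Set Cover instance. Lu et al. [2025] prove coNP-completeness of adversarial robustness from Subset Sum. The closest recent work is that of Sandrock et al. [2026]. Among other results, they prove NP-completeness of a counterfactual decision problem with edge deletions and attribute flips. They reduce from Vertex Cover and obtain the network from a logical characterization of GNNs. Their network is fixed, which is stronger than our setting in one respect: our ReLU classifier has $n+1$ hidden units. Ours becomes a single fixed network if the classifier may compute $s(s-1)/2$ by multiplication.

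These counterfactual, semifactual and robustness reductions establish hardness for $\mathbf{NP}$ or $\mathbf{coNP}$. The reduction (∗) gives the decision, value and search results at once. It needs no auxiliary nodes, no informative features, no encoding of edges in the weights, and no translation of formulas or circuits into networks.

**Classical ingredients.** Recognizing a clique by comparing edge and node counts is an old device in reductions; see Garey and Johnson [1979, Section 3.2.3]. In Lemma 2, maximizing the sequence of oracle answers is Krentel's idea [1988], and combining graphs so that an optimum counts positive instances follows Wagner [1987]. Replacing $q$ adaptive witness queries by about $2^q$ parallel ones appears in Fenner et al. [1997]. The enumeration in Proposition 1 is also standard [Krentel, 1988]. We claim none of these techniques. Our contribution is the network $\Phi_n$ and the reductions it gives.

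## 6 Conclusions

For a one-layer GNN that counts edges and non-isolated nodes, the semifactuals of the edgeless graph are the maximum cliques of the perturbation set. For polynomial-time GNNs, this shows that the optimal distance is complete for logarithmically many yes/no $\mathbf{NP}$ queries, and that the explanation is complete for logarithmically many witness queries. The witnesses can be dropped only if $\mathbf{P}=\mathbf{NP}$. Deleting edges instead of adding them handles counterfactuals, and one extra node and layer handle node classification. The construction relies on sum aggregation, and it would be interesting to find an equally short one for degree-normalized aggregation.
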